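# Which sets are level sets of a distribution function? Sharp conditions in the multidimensional case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which shapes the level set $L(c)=\{F\ge c\}$ of a $d$-variate distribution function can take. For $d\ge3$, monotonicity is not the only constraint. Every hypersurface of class $C^{d-2,1}$ with positive normal bounds a level set locally, and no weaker modulus of continuity suffices. For generic ridge perturbations of a smooth hypersurface we give a necessary and sufficient condition. We also determine which intersections and unions of two half-spaces with positive normals are locally level sets: for $d\ge4$, almost none are. For $d=3$, all polyhedral boundaries with positive normals occur locally. The negative results require no assumption on $F$.

**Keywords:** Level sets, multidimensional distribution function, entire monotonicity, bounded variation.

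## Introduction

In this paper we study the inverse problem for the sets
$$L(c)=\{x:F(x)\ge c\},\qquad c\in(0,1),$$
where $F$ is a $d$-variate distribution function: given a set, is it of this form?

Di Bernardino *et al.* (2013) estimate these sets for $d=2$, Di Bernardino and Laloë (2012) do so for every $d$, and Coblenz *et al.* (2018) study confidence regions. Their convexity is a classical subject in stochastic programming (Prékopa, 1995; Laguel *et al.*, 2021). All these works start from $F$. To our knowledge, the question of which sets occur has not been considered.

The closest results concern a prescribed *function*. McNeil and Nešlehová (2009) characterize the generators of $d$-variate Archimedean copulas. Owen (2005) shows that $(x_1+\dots+x_d-1/2)_+^r$ has infinite Hardy–Krause variation on the unit cube when $d\ge r+2$, so that it is not a difference of two multiples of distribution functions. Such results do not exclude a *set*, since a set has many defining functions, which may be singular, discontinuous or flat along its boundary.

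We handle all of them at once by averaging $F$ along submanifolds of codimension two in the boundary. The smoothing effect of such averages is familiar from box splines (de Boor *et al.*, 1993) and numerical integration (Griebel *et al.*, 2010). The additional point is that the average cannot be flat. Thus the lower bound on the gradient, which is an assumption in the estimation literature, holds automatically in an averaged form.

We obtain the exact smoothness threshold (Theorem 2.1 and Corollary 2.1), through a characterization for ridge boundaries (Theorem 2.2). A second aim is to describe the possible edges (Theorem 3.1). For instance, no distribution on $\mathbb R^4$ has a level set that agrees near $(1,1,1,1)$ with the convex set
$$\{x_1+x_2+x_3+x_4\ge4\}\cap\{x_1+2x_2+3x_3+4x_4\ge10\}.$$

Section 1 contains the definitions and a construction tool. Sections 2 and 3 deal with smoothness and with edges, and Section 4 with polyhedra in dimension three. All proofs are gathered in Section 5.

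## 1. Notation and preliminaries

Vectors are ordered coordinatewise, $\mathbf 1=(1,\dots,1)$, $(e_i)$ is the canonical basis, and $x=(x',x_d)$. For $I\subset\{1,\dots,d\}$ we write $x_I=(x_i)_{i\in I}$ and $\partial_I=\prod_{i\in I}\partial_i$, in the sense of distributions. The $I$-marginal of a measure $\nu$ is $\nu_I$, and $\hat k$ is the complement of $\{k\}$. The positive constants $\kappa$ and $C$ may change from line to line.

Throughout, $F(x)=\mu\{y:y\le x\}$ for an arbitrary probability measure $\mu$ on $\mathbb R^d$. A set $A$ is **realizable at** $z\in\partial A$ if it agrees with $L(c)$ in a neighbourhood of $z$, for some $F$ and some $c\in(0,1)$. This notion is invariant under translation and scaling.

A function $\gamma$ on an open box of $\mathbb R^{d-1}$ is **admissible** if it is Lipschitz and $\partial_i\gamma\le-\kappa$ for all $i$. We set
$$A_\gamma=\{x_d\ge\gamma(x')\},\qquad S_\gamma=\{x_d=\gamma(x')\}.$$
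No two distinct points of $S_\gamma$ are comparable, and each projection $x\mapsto x_{\hat k}$ is bi-Lipschitz on $S_\gamma$.

A continuous function $H$ is **entirely monotone** if $\partial_IH\ge0$ for all $I\neq\emptyset$. Equivalently, its rectangular increments of all orders are nonnegative (see Fang *et al.*, 2021).

**Proposition 1.1.** *Let $\Omega\subset\mathbb R^d$ be open.*

1. *Let $H$ be entirely monotone on $\Omega$, let $Q\subset\Omega$ be a compact box, and let $c\in(0,1)$. For some $\tau>0$, there is a continuous distribution function equal to $c+\tau H$ on $Q$. Its law can be taken on $\mathbb R_+^d$ if $Q\subset(0,\infty)^d$.*

2. *Let $g$ be continuous on $\Omega$, with*
$$\partial_ig\ge\kappa\ \text{ for all } i,\qquad \partial_Ig\ge-C\ \text{ for all } |I|\ge2.\tag{1}$$
*Then $e^{Kg}$ is entirely monotone for all $K\ge K_0(d,\kappa,C)$.*

Taking $H=e^{Kg}-1$ shows that, under (1), the set $\{g\ge0\}$ agrees with a level set on $Q$. The idea of gaining supermodularity through a convex transformation is known; see Chambers and Echenique (2009) for finite lattices.

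**Remark 1.** All our constructions end with part 1. Hence in every positive result below, $F$ can be taken continuous and $c$ can be prescribed.

## 2. Realizability in terms of smoothness

We begin with a direct consequence of Proposition 1.1.

**Theorem 2.1.** *Let $d\ge2$. If $\gamma$ is admissible and of class $C^{d-2,1}$, then $A_\gamma$ is realizable at every point of $S_\gamma$.*

For $d=2$ this covers every admissible curve. To see what is necessary when $d\ge3$, consider
$$\gamma=\gamma_0+w\circ u,$$
where $\gamma_0$ and $u$ are real $C^\infty$ functions and $w$ is a Lipschitz function of one variable. We use the following genericity assumption at a point $z\in S_\gamma$.

**G:** The numbers $\partial_iu(z')$, $i<d$, are nonzero, and the ratios $\partial_i\gamma_0(z')/\partial_iu(z')$ are pairwise distinct.

**Theorem 2.2.** *Let $d\ge3$, let $\gamma=\gamma_0+w\circ u$ be admissible, and assume **G** at $z$. Then $A_\gamma$ is realizable at $z$ if and only if the distributional derivative $w^{(d-1)}$ is a finite signed measure near $u(z')$.*

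Some genericity is needed: if $u(x')=x_1$, then $x_d-\gamma$ satisfies (1) locally whenever $\gamma$ is admissible.

Theorem 2.2 shows that Theorem 2.1 is sharp.

**Corollary 2.1.** *Let $d\ge3$, and let $\omega$ be a concave modulus of continuity with $\omega(t)/t\to\infty$ as $t\to0$. There is an admissible $\gamma$ on $(-1,1)^{d-1}$, whose derivatives of order $d-2$ have modulus $O(\omega)$, such that $A_\gamma$ is realizable at no point of $S_\gamma$. If $d\ge4$, then $\gamma$ can be taken strongly convex.*

**Example 1.** Let $d\ge3$ and $\beta\ge1$. By Theorem 2.2, the convex set
$$\Big\{x_1+\dots+x_d\ge\tfrac1d\big(x_1+2x_2+\dots+(d-1)x_{d-1}\big)_+^\beta\Big\}$$
is realizable at the origin if and only if $\beta\ge d-2$.

## 3. Realizability of edges

We now classify flat edges, with no genericity assumption.

**Theorem 3.1.** *Let $d\ge3$, and let $a,b\in(0,\infty)^d$ span a plane $\Pi$.*

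1. *The set $\{a\cdot x\ge0\}\cap\{b\cdot x\ge0\}$ is realizable at $0$ if and only if $\Pi$ contains a nonzero vector $\alpha e_i-\beta e_j$, with $i\ne j$ and $\alpha,\beta\ge0$.*

2. *The set $\{a\cdot x\ge0\}\cup\{b\cdot x\ge0\}$ is realizable at $0$ if and only if $\Pi$ contains a nonzero vector $\alpha e_i+\beta e_j$, with $i\ne j$ and $\alpha,\beta\ge0$.*

**Remark 2.** For $d=3$ both conditions always hold: use $a-\lambda b$, where $\lambda$ is respectively the median and the minimum of the ratios $a_i/b_i$. For $d\ge4$, either condition forces $d-2$ of these ratios to coincide. This gives the example of the Introduction.

## 4. About polyhedra in dimension three

Remark 2 settles edges when $d=3$. Vertices need another argument, because the multipliers $\lambda$ of the edges around a vertex need not be compatible. We use the invariance of a cone under scaling.

**Theorem 4.1.** *Let $d=3$, and let $\gamma$ be admissible and piecewise affine with finitely many polygonal pieces. Then $A_\gamma$ is realizable at every point of $S_\gamma$.*

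Together with Theorems 2.1 and 3.1, this shows that all admissible polyhedral boundaries are locally realizable if and only if $d\le3$.

## Conclusion

From dimension three on, level sets of distribution functions obey regularity constraints that do not follow from monotonicity. From dimension four on, these constraints exclude even simple convex sets. Our results are local, and we do not characterize realizability for arbitrary boundaries. In particular, we do not know whether every admissible convex surface in $\mathbb R^3$ is realizable.

## 5. Proofs

### Proof of Proposition 1.1

*Proof of 1.* Write $Q=[p,q]$ and let $\pi$ be the coordinatewise projection onto $Q$. Choose $\tau$ such that $0<c+\tau H<1$ on $Q$. Let $U_i$ be continuous univariate distribution functions with $U_i(p_i)=1$, and with $U_i(0)=0$ if $p_i>0$.

Products of nonnegative entirely monotone functions are entirely monotone. Hence $(c+\tau H(\pi x))\prod_iU_i(x_i)$ is the distribution function of a measure of mass $c+\tau H(q)<1$. Spread the remaining mass uniformly on a box above $q$.

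*Proof of 2.* Mollification preserves (1), so we may take $g$ smooth. Write $\partial_Jg=b_J+p_J$ with $p_J\ge0$, where $b_J=\kappa$ if $|J|=1$ and $b_J=-C$ otherwise. Let $\mathcal P(I)$ be the set of partitions of $I$. Faà di Bruno's formula gives
$$e^{-Kg}\partial_Ie^{Kg}=\sum_{I'\subset I}\Big(\sum_{P\in\mathcal P(I\setminus I')}\prod_{J\in P}Kp_J\Big)\Big(\sum_{P\in\mathcal P(I')}\prod_{J\in P}Kb_J\Big).$$
The first factor is nonnegative. The second is a polynomial in $K$ with leading term $(K\kappa)^{|I'|}$, so it is positive for $K\ge K_0$. $\square$

### Proof of Theorem 2.1

The function $g=x_d-\gamma(x')$ satisfies (1) locally. Indeed, for $|I|\ge2$, the derivative $\partial_Ig$ vanishes if $d\in I$, and is otherwise a derivative of $-\gamma$ of order at most $d-1$. $\square$

The next lemma replaces the usual assumption on the gradient.

**Lemma 5.1.** *Let $B$ be an open Euclidean ball centred at $0$, and let $Y:B\to L(c)$ be continuous. Assume that $Y(0)\in\partial L(c)$ and that $\inf_BY_i<Y_i(0)$ for all $i$. Put $E_y=\{s\in B:Y(s)\ge y\}$. Then the set of $y$ for which $E_y$ has neither zero nor full measure in $B$ has positive $\mu$-measure.*

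*Proof.* Suppose not, and let $M$ be the set of $y$ for which $E_y$ has full measure. By Fubini's theorem, $\mu(M)$ is the mean of $F\circ Y$ over $B$, so $\mu(M)\ge c$.

By continuity, each $y\in M$ satisfies $y_i\le\inf_BY_i$ for all $i$. Hence $F(Y(0)-t\mathbf 1)\ge\mu(M)\ge c$ for some $t>0$. This makes $Y(0)$ an interior point of $L(c)$, a contradiction. $\square$

### Proof of Theorem 2.2

We may assume $u(z')=0$ and $w(0)=0$. Put $v=x_d-\gamma_0(x')$. Assumption **G** says that all $2\times2$ minors of $(\nabla u,\nabla v)$ are nonzero at $z$. Thus $(x_I,u,v)$ is a smooth chart near $z$ whenever $|I|=d-2$.

Take $s=(x_i-z_i)_{i\le d-2}$, and let $\Psi(s,u,v)$ be the inverse of the chart $(s,u,v)$. Then $\partial_v\Psi=e_d$, and
$$X(s,u)=\Psi(s,u,w(u))$$
is a bi-Lipschitz parametrization of $S_\gamma$ near $z$. We restrict $s$ to a small ball $B$, and $u,v$ to small intervals around $0$. The following properties then hold with uniform constants.

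- **(a)** For $|I|=d-2$, the map $s\mapsto\Psi_I(s,u,v)$ is a diffeomorphism onto its image. Hence, for $1\le|I|\le d-2$, it is a submersion, and it sends Lebesgue measure on $\{|s|<\rho\}$ to a measure with density at most $C\rho^{d-2-|I|}$.
- **(b)** For $|I|=d-1$, the map $(s,u)\mapsto X_I(s,u)$ is bi-Lipschitz.

**Necessity.** Suppose that $L(c)=A_\gamma$ near $z$. Let $\Theta_\varepsilon$ be the distribution function of a smooth density supported in $[-\varepsilon,\varepsilon]^d$. Let $\chi$ be a smooth probability density with $\{\chi>0\}=B$. Set
$$F_\varepsilon(x)=\int\Theta_\varepsilon(x-y)\,\mu(dy),\qquad G_\varepsilon(u,v)=\int F_\varepsilon(\Psi(s,u,v))\chi(s)\,ds.$$
If $f_I^\varepsilon$ is the $I$-marginal density of $F_\varepsilon$, then
$$0\le\partial_IF_\varepsilon(x)\le f^\varepsilon_I(x_I).\tag{2}$$

*Step 1: regularity of the average.* Every derivative of $G_\varepsilon$ of order $m\le d-1$ has the form
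$$\sum_{|I|\le m}\int(\partial_IF_\varepsilon)(\Psi)\,\chi_I(s,u,v)\,ds,\tag{3}$$
where the $\chi_I$ are smooth, independent of $\varepsilon$, and zero for $s\notin B$.

Indeed, let $|I|\le d-2$ and $\varphi=(\partial_IF_\varepsilon)\circ\Psi$. By (a), there is a smooth field $V$ with $\partial_u\Psi_i=V\cdot\nabla_s\Psi_i$ for all $i\in I$. Then
$$\partial_u\varphi=V\cdot\nabla_s\varphi+\sum_{j\notin I}(\partial_u\Psi_j-V\cdot\nabla_s\Psi_j)\,(\partial_{I\cup\{j\}}F_\varepsilon)\circ\Psi.$$
We integrate the first term by parts in $s$. The same argument applies to $\partial_v$, and (3) follows by induction.

Put $h^\varepsilon_{k,l}(u)=(\partial_u^k\partial_v^lG_\varepsilon)(u,w(u))$. By (2), (3) and (a), these functions are bounded uniformly in $\varepsilon$ when $k+l\le d-2$. Using also (b), they are bounded in $L^1$ when $k+l=d-1$. Moreover,
$$(h^\varepsilon_{k,l})'=h^\varepsilon_{k+1,l}+w'\,h^\varepsilon_{k,l+1}.\tag{4}$$
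By Helly's theorem, along a sequence $\varepsilon\to0$, those with $k+l\le d-2$ converge pointwise and boundedly to functions $h_{k,l}$ of bounded variation. For $k+l\le d-3$ the limits are Lipschitz and satisfy (4).

The function $F$ is continuous outside countably many hyperplanes $\{x_i=t\}$, and it equals $c$ at its continuity points on $\partial L(c)$. By (a), for each $u$,
$$F_\varepsilon(X(s,u))\to c\quad\text{for almost every }s.\tag{5}$$
Hence $h_{0,0}=c$, and
$$h_{1,0}+w'h_{0,1}=0\quad\text{a.e.}\tag{6}$$

*Step 2: the average is not flat.* We claim that, for all sufficiently small $\varepsilon$ and $|u|$,
$$\sum_{i=1}^d\int\partial_iF_\varepsilon(X(s,u))\chi(s)\,ds\ge\kappa.\tag{7}$$
Otherwise the left side tends to $0$ along a sequence $(\varepsilon_n,u_n)\to(0,0)$. Put $Y=X(\cdot,0)$, which satisfies the assumptions of Lemma 5.1 by (a), and put
$$\varphi_{n,y}(s)=\Theta_{\varepsilon_n}(X(s,u_n)-y).$$
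For every $y$, we have $\varphi_{n,y}\to1_{E_y}$ almost everywhere, and
$$|\nabla_s\varphi_{n,y}|\le C\sum_i\partial_i\Theta_{\varepsilon_n}(X(s,u_n)-y).$$
Fatou's lemma gives $\liminf_n\int|\nabla_s\varphi_{n,y}|\chi\,ds=0$ for $\mu$-almost every $y$. For such $y$, the distributional gradient of $1_{E_y}$ vanishes in $B$, so $E_y$ has zero or full measure. This contradicts Lemma 5.1 and proves (7).

By (5), $F_\varepsilon(x',\gamma(x'))\to c$ in $L^1_{\rm loc}$. Differentiating in $x_i$, $i<d$, gives
$$(\partial_iF_\varepsilon+\partial_i\gamma\,\partial_dF_\varepsilon)(x',\gamma(x'))\to0$$
in the sense of distributions. Integrate against $\chi(s)\eta(u)\,ds\,du$, where $\eta\ge0$ is a test function supported near $0$. This measure has a smooth density in $x'$. Since $h^\varepsilon_{0,1}=\int\partial_dF_\varepsilon(X)\chi\,ds$, inequality (7) yields
$$\kappa\int\eta\le\Big(1+\sum_{i<d}\|\partial_i\gamma\|_\infty\Big)\int h_{0,1}\,\eta.$$
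Thus $h_{0,1}$ is bounded below by a positive constant almost everywhere near $0$.

*Step 3: conclusion.* By (6), $w'=-h_{1,0}/h_{0,1}$. By (4) and induction on $m\le d-2$, the derivative $w^{(m)}$ is a polynomial in $1/h_{0,1}$ and the $h_{k,l}$ with $k+l\le m$. Therefore $w^{(d-2)}$ has bounded variation near $0$.

**Sufficiency.** Let $\theta=|w^{(d-1)}|+du$. For each $k$ we can write $A_\gamma=\{g\ge0\}$ near $z$, where $g=x_k-\gamma^k(x_{\hat k})$ is Lipschitz and $\partial_ig\ge\kappa$. When $k=d$, the chain rule shows that $\partial_Ig$ is bounded for $I\ne\hat k$, and that
$$|\partial_{\hat k}\gamma^k|\le C\,(X_{\hat k})_*(ds\otimes\theta),\tag{8}$$
where the star denotes the image measure. If $d\ge4$, we take $k=d$.

If $d=3$, the same facts hold for every $k$. Indeed, $\nabla\gamma^k\circ X_{\hat k}$ is a smooth function of $(s,u,w'(u))$, and a bi-Lipschitz change of variables preserves total variation measures up to a constant factor (Ambrosio *et al.*, 2000, Theorem 3.16).

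We use this freedom when $d=3$ and $w'$ jumps at $0$. Let $a$ and $b$ be the two normals $\nabla v-w'(0\pm)\nabla u$ along the crease $\{u=0\}$. Their ratios $r_i=a_i/b_i$ are distinct by **G**. The jump of $\nabla g$ is $\pm n$, where $n=a/a_k-b/b_k$, and it is normal to the projected crease. So the corresponding part of the Hessian of $g$ is a positive multiple of $\sigma\,n\otimes n$. Here $\sigma=-1$ if the crease of $A_\gamma$ is convex and $\sigma=1$ otherwise, independently of $k$.

For $\hat k=\{i,j\}$, this part of $\partial_{\hat k}g$ has the sign of $\sigma(r_i-r_k)(r_j-r_k)$. We choose $k$ to make it positive, and we then delete the atom of $\theta$ at $0$.

In all cases, let $\nu$ be the image under $X$ of $C\,ds\otimes\theta$ restricted to $\{|s|<\rho,\ |u|<\rho\}$, with $C$ as in (8). Then, near $z$,
$$\partial_{\hat k}g\ge-\nu_{\hat k}\otimes dx_k.\tag{9}$$
By (a), the marginals $\nu_I$ with $1\le|I|\le d-2$ have bounded densities. For $|I|=1$ the bound is $C\rho^{d-3}\theta((-\rho,\rho))$, which tends to $0$ with $\rho$.

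We now correct $g$ by
$$P(x)=\int\Big[\prod_i1_{\{y_i\le x_i\}}-\prod_i\big(1_{\{y_i\le x_i\}}-1\big)\Big]\nu(dy).$$
This function is continuous. It vanishes on $S_\gamma$, because $\nu$ has no atoms and distinct points of $S_\gamma$ are not comparable. Differentiation gives
$$\partial_{\{1,\dots,d\}}P=0,\qquad \partial_{\hat j}P=\nu_{\hat j}\otimes dx_j\ge0\quad\text{for all } j.$$
For $1\le|I|\le d-2$, it also shows that $|\partial_IP|$ is at most the density of $\nu_I$.

By (9), for small $\rho$, the function $g+P$ satisfies (1) near $z$. It is strictly increasing and vanishes on $S_\gamma$, so $A_\gamma=\{g+P\ge0\}$ near $z$. Proposition 1.1 concludes the proof. $\square$

### Proof of Corollary 2.1

Choose $N_j\ge1$ with $N_{j+1}\ge2N_j$ and $N_j\,\omega(1/N_j)\ge j^3$. Set
$$w(t)=\varepsilon\sum_{j\ge1}jN_j^{1-d}\cos(N_jt),\qquad u=\sum_{i<d}ix_i,\qquad\gamma_0=-\sum_{i<d}x_i+\delta|x'|^2.$$
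Take $\delta>0$ small, and then $\varepsilon>0$ small. Then $\gamma=\gamma_0+w\circ u$ is admissible and **G** holds everywhere. If $d\ge4$, then $\|w''\|_\infty\le C\varepsilon$, so $\gamma$ is strongly convex.

By concavity of $\omega$, the increment of $w^{(d-2)}$ over a distance $t$ is at most
$$C\sum_jj^{-2}\,\omega(1/N_j)\min(1,N_jt)\le C\omega(t).$$
Finally, let $\eta$ be any test function with integral $1$. The pairing of $w^{(d-1)}$ with $\eta(t)e^{-\mathrm iN_jt}$ has modulus $\varepsilon j/2+O(1)$, which is unbounded. So $w^{(d-1)}$ is a measure on no interval, and Theorem 2.2 applies. $\square$

### Proof of Theorem 3.1

**Sufficiency.** The given vector has a zero coordinate, so it is a multiple of $n=a-\lambda b$ for some $\lambda>0$. Take $g=\min(a\cdot x,\lambda b\cdot x)$ in case 1, and $g=\max(a\cdot x,\lambda b\cdot x)$ in case 2.

Up to a linear function, $g=\mp|n\cdot x|/2$. The only derivative $\partial_Ig$ with $|I|\ge2$ that can be nonzero is
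$$\partial_i\partial_jg=\mp n_in_j\,\delta_0(n\cdot x)\ge0.$$
So (1) holds.

**Necessity.** Let $A$ be the set in question. Suppose that $A=L(c)$ near $0$ and that the stated condition fails. Put $Z=\Pi^\perp$. Each linear form $s\mapsto s_i$ on $Z$ is then nonzero, with norm $\ell_i>0$. In case 1 no two of these forms are positively proportional. In case 2 no two are negatively proportional.

Let $\chi$ be a smooth probability density on $Z$, positive exactly on a small ball $B$ centred at $0$. Set
$$\varphi_y(p)=\int_Z1_{\{s+p\ge y\}}\chi(s)\,ds,\qquad G(p)=\int\varphi_y(p)\,\mu(dy)=\int_ZF(s+p)\chi(s)\,ds.$$
The $\varphi_y$ are uniformly Lipschitz. Since $A+Z=A$, for small $p$ we have $G(p)\ge c$ exactly when $p\in A$. In particular $G(0)=c$.

Fix $y$. For each distinct hyperplane $T$ of $Z$ among the sets $\{s_i=y_i\}$, let $I(T)$ be the set of indices defining it, and put
$$m_T=\int_T\chi(s)\prod_{j\notin I(T)}1_{\{s_j\ge y_j\}}.$$
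The $O(t)$-neighbourhoods of two distinct hyperplanes meet, within $B$, in volume $O(t^2)$. Therefore
$$\lim_{t\downarrow0}\frac{\varphi_y(tp)-\varphi_y(0)}t=\sum_Tm_TD_T(p),$$
where only two kinds of terms can occur:

- If the forms indexed by $I(T)$ are positive multiples of one form, then $D_T(p)=\min_{i\in I(T)}p_i/\ell_i$.
- If $I(T)=\{i,j\}$ and the two forms are negatively proportional, then $D_T(p)=(p_i/\ell_i+p_j/\ell_j)_+$.

In case 1 the first kind occurs only for singletons, so every $D_T$ is convex. In case 2 only the first kind occurs, so every $D_T$ is concave.

By dominated convergence, the directional derivative of $G$ at $0$ is $D(p)=\int\sum_Tm_TD_T(p)\,d\mu$. It is convex in case 1 and concave in case 2. Moreover, $D\ge0$ on $A$ and $D\le0$ outside $A$.

Choose $q$ with $a\cdot q>0>b\cdot q$. For any $p$ and large $t$, both points $p\pm tq$ lie in exactly one of the two half-spaces. In case 1, convexity gives $D(\mathbf 1)\le0$, whereas every $D_T(\mathbf 1)$ is positive. In case 2, concavity gives $D(-\mathbf 1)\ge0$, whereas every $D_T(-\mathbf 1)$ is negative.

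In both cases all the $m_T$ vanish for $\mu$-almost every $y$. The polyhedron $\{s\in Z:s\ge y\}$ then has zero or full measure in $B$, since otherwise one of its facets would meet $B$ and give $m_T>0$. This contradicts Lemma 5.1 with $Y(s)=s$. $\square$

### Proof of Theorem 4.1

After translation, we may assume that the point is $0$ and that $\gamma$ is positively homogeneous on $\mathbb R^2$. Write $S=S_\gamma$ and $\Delta(x)=x_3-\gamma(x')$. For small $\varepsilon>0$, put
$$N=\{|\Delta|<\varepsilon|x'|\},\qquad W=\{\Delta<\varepsilon|x'|\}.$$
Admissibility gives three facts: the functions $\Delta\pm\varepsilon|x'|$ are increasing; $N\cap\{y\le x\}$ lies in the ball of radius $C|x|$ centred at $0$; and $|x|\le C\max_i(x_i)_-$ on $W$.

*Step 1: a defining function away from the vertex.* Let $p\in S$ with $1\le|p|\le2$. By Remark 2 and the preceding construction, $A_\gamma=\{g_p\ge0\}$ near $p$, where $g_p$ is Lipschitz, entirely monotone, and satisfies $\partial_ig_p\ge\kappa$.

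Let $\chi_p$ be the distribution function of a smooth density supported in $[p-2t\mathbf 1,p-t\mathbf 1]$. Then $\chi_p(p)=1$, and the support of $\chi_p$ meets $N$ only within distance $O(t+\varepsilon)$ of $p$. Choose $t$ small for each $p$. Keep finitely many $p$ such that the sets $\{\chi_p>1/2\}$ cover $S\cap\{1\le|x|\le2\}$. For small $\varepsilon$, the sum
$$g(x)=\sum_{j\in\mathbb Z}\sum_p(\chi_pg_p)(2^jx)$$
is locally finite on $N$, has the sign of $\Delta$, and satisfies $g(2x)=g(x)$.

In Leibniz's formula for $\partial_I(\chi_pg_p)$, the only term that can be negative is $g_p\partial_I\chi_p$, which is $O(\varepsilon)$ on $N$. We can therefore fix $\varepsilon$ so small that, on $N$,
$$\kappa/|x|\le\partial_ig\le C/|x|,\qquad\partial_Ig\ge-C|x|^{-|I|}.\tag{10}$$

*Step 2: damping at the vertex.* Set
$$R(x)=\delta\,\mathrm{vol}(N\cap\{y\le x\}),\qquad\psi_0(x)=\sum_i(x_i)_-^3,\qquad\psi=\psi_0-R.$$
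Fix $\delta>0$ so small that $\psi\ge\kappa|x|^3$ on $W$. We also have $|\partial_I\psi|\le C|x|^{3-|I|}$.

On $N\cap\{1/2<|x|<4\}$, the function $g+K^{-1}\log\psi$ satisfies (1) with constants independent of large $K$. By Proposition 1.1, $\Phi=\psi e^{Kg}$ is entirely monotone there for large $K$. Since $\Phi(2x)=8\Phi(x)$, it is entirely monotone on all of $N$.

*Step 3: cutting off below $S$.* There is a smooth function $\eta:W\to[0,1]$, homogeneous of degree $0$ and nondecreasing in each variable, such that
$$\eta=1\ \text{ where }\Delta\ge-\tfrac14\varepsilon|x'|,\qquad\eta=0\ \text{ where }\Delta\le-\tfrac34\varepsilon|x'|.$$
To obtain it, take a smooth nondecreasing function of $(x_3-\tilde\gamma(x'))/|x'|$, where $\tilde\gamma$ is a smooth average of $\gamma$ over sufficiently small rotations. This ratio has positive partial derivatives on $N$, because $\tilde\gamma$ is admissible and $\varepsilon$ is small.

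Extend $\eta\Phi$ by zero to $W$. In $\partial_1\partial_2\partial_3(\eta\Phi)$, only the terms with at least two derivatives on $\eta$ can be negative. On their support $g\le-\kappa$, so by (10) they are bounded by $CKe^{-\kappa K}$. For large $K$ their sum is at least $-\delta1_N$. Since $\partial_1\partial_2\partial_3R=\delta1_N$, it follows that
$$\sigma=\partial_1\partial_2\partial_3(R+\eta\Phi)$$
is a positive Radon measure on $W$, carried by $N$.

For $x\in W$, the orthant $\{y\le x\}$ lies in $W$, and $R+\eta\Phi$ vanishes outside a compact subset of this orthant. Hence
$$(R+\eta\Phi)(x)=\sigma\{y\le x\}.$$
The left side is continuous, so $\sigma$ charges no plane $\{y_i=t\}$.

Let $\sigma'$ be the restriction of $\sigma$ to $\{\Delta\le0\}\setminus\{0\}$. Dilation by $2$ multiplies its masses by $8$, so $\sigma'$ is finite near the origin. Thus
$$H(x)=\sigma'\{y\le x\}-\psi_0(x)$$
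is continuous and entirely monotone on $\mathbb R^3$, and $H(0)=0$.

On $\{\Delta\le0\}\setminus\{0\}$ we have $H=\eta\Phi-\psi$, which is zero on $S$ and negative below $S$. By monotonicity, $\{H\ge0\}=A_\gamma$. Part 1 of Proposition 1.1 concludes the proof. $\square$

## References

- Ambrosio, L., Fusco, N. and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press.
- de Boor, C., Höllig, K. and Riemenschneider, S. (1993). *Box Splines*. Springer.
- Chambers, C. P. and Echenique, F. (2009). Supermodularity and preferences. *J. Econom. Theory* 144.
- Coblenz, M., Dyckerhoff, R. and Grothe, O. (2018). Confidence regions for multivariate quantiles. *Water* 10(8), 996.
- Di Bernardino, E. and Laloë, T. (2012). Estimating level sets of a distribution function using a plug-in method: a multidimensional extension. arXiv:1202.2035.
- Di Bernardino, E., Laloë, T., Maume-Deschamps, V. and Prieur, C. (2013). Plug-in estimation of level sets in a non-compact setting with applications in multivariate risk theory. *ESAIM Probab. Stat.* 17.
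- Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.* 49.
- Griebel, M., Kuo, F. Y. and Sloan, I. H. (2010). The smoothing effect of the ANOVA decomposition. *J. Complexity* 26.
- Laguel, Y., van Ackooij, W., Malick, J. and Ramalho, G. (2021). On the convexity of level-sets of probability functions. arXiv:2102.04052.
- McNeil, A. J. and Nešlehová, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Ann. Statist.* 37.
- Owen, A. B. (2005). Multidimensional variation for quasi-Monte Carlo. In *Contemporary Multivariate Analysis and Design of Experiments*. World Scientific.
- Prékopa, A. (1995). *Stochastic Programming*. Kluwer.
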